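# Exact Parsimonious Tensor Dimension Reduction and the Tensor Leap

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the parsimonious tensor dimension reduction model, a response depends on a $p_1\times\cdots\times p_m$ predictor through $K$ rank-one projections and an unknown link. Under linear, decomposable variance and coverage conditions, Xing, Zeng, Ye and Zhong showed that a population algorithm finds a space lying between the central tensor subspace and the folding subspace. We give a polynomial-time estimator that returns exactly $K$ rank-one tensors, whose span has error $O(\sqrt{\sum_jp_j/n})$. The covariance is unknown and need only be well conditioned.

Under the linear and coverage conditions and subexponential tails, $\sqrt{\prod_jp_j}+\sum_jp_j$ observations suffice, up to logarithms. For normal predictors, coverage can also be dropped. With modes of dimension $p$, the sample size is then $p^{\ell/2}+p$ up to logarithms, where $\ell$ is a finite exponent that we call the tensor leap. A lower bound for low-degree polynomial tests matches the exponent $\ell/2$ for decomposable covariances. If the factors in each mode are linearly independent, it also matches for almost every covariance on the folding subspace. Throughout, the joint law of the response and the folded predictor is fixed as the dimensions grow, and the constants are not explicit.

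**Keywords:** low-degree polynomials, multi-index model, sufficient dimension reduction, tensor regression

## 1 Introduction

Many regression problems attach an array to each subject, such as expression levels indexed by gene and tissue. An array $X\in\mathbb R^{p_1\times\cdots\times p_m}$ has $D=\prod_jp_j$ entries, often far more than the sample size $n$. Sufficient dimension reduction (Li, 1991) seeks a small *dimension reduction subspace*, that is, a space $\mathcal C$ with $Y\perp\!\!\!\perp X\mid P_{\mathcal C}X$. The parsimonious tensor dimension reduction (pTDR) model of Xing et al. asks for one spanned by rank-one tensors:

$$Y\perp\!\!\!\perp X\mid\langle X,\beta_1\rangle,\ldots,\langle X,\beta_K\rangle,\qquad \beta_i=\beta_i^{(1)}\circ\cdots\circ\beta_i^{(m)}.\tag{1}$$

If the intersection of all such spans is again such a span, it is the central tensor dimension reduction subspace (CTDS), written $\mathcal S$. Two examples, worked out in Section 4, show what is difficult about recovering it.

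*Example 1: an extra direction.* Let $X$ be a standard normal $2\times2$ matrix and let $\beta_{1,2}=b_\pm\circ b_\pm$, where $b_\pm=(2,\pm1)^\top/\sqrt5$. For a simple four-valued response with this CTDS, the rank-one tensor most correlated with a function of $Y$ lies outside $\mathcal S$.

*Example 2: a hidden direction.* Let $X$ be standard normal and $K=2$, with the two factors nonparallel in every mode. Let $Z_1,Z_2$ be orthonormal coordinates of $P_{\mathcal S}X$, with $Z_1$ along $\beta_1$. The response records the sign of $Z_1$ and a binary variable $\chi$ generated from $Z_2$. Suppose that the first moment of $Z_2$ affected by $\chi$ has order $k\ge2$. Then $E(X\mid Y)$ misses the second direction.

Dimension folding (Li et al., 2010) and tensor sliced inverse regression (Ding and Cook, 2015) target the product of the spaces $\mathcal S^{(j)}=\operatorname{span}\{\beta_1^{(j)},\ldots,\beta_K^{(j)}\}$, whose dimension can be $K^m$. Xing et al. proposed a greedy rank-one algorithm, SIDR. Their main result, Theorem 3.1, states that its population output $\mathcal F$ satisfies

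$$\mathcal S\subseteq\mathcal F\subseteq\mathcal S^{(1)}\otimes\cdots\otimes\mathcal S^{(m)}\tag{2}$$

under linear, decomposable variance and coverage conditions. This leaves three gaps. *First*, the left inclusion can be strict, as in Example 1, so equality requires a different procedure. *Second*, the conditions exclude general covariances and links such as that of Example 2. *Third*, the accompanying asymptotics keep the dimensions fixed.

Two lines of work address high dimensions. Yang et al. (2017), Chen et al. (2025) and Liu et al. (2026) estimate a single low-rank tensor index from first-order signals. Liu et al. leave vanishing first-order signals for future work.

For vector predictors, the closest result is that of Damian et al. (2025). With an arbitrary link and a standard normal predictor, they obtain error $\epsilon$ from $O(D^{k^*/2}/\epsilon+D/\epsilon^2)$ observations, where $k^*$ is their *generative leap*, and they prove a matching low-degree bound on the exponent. Latourelle-Vigeant and Misiakiewicz (2026) treat spherically symmetric predictors, and Diakonikolas et al. (2025, 2026) study robust prediction. These vector results do not use tensor structure.

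We replace (2) by exact recovery of $\mathcal S$, with a finite-sample guarantee. Decomposable variance is not needed, and for normal predictors neither is coverage. The required sample size is governed by a new exponent, the *tensor leap*, which charges a moment only for the modes that are still unknown. Up to logarithms, it is never larger than for the vectorized predictor. In Example 2 with modes of dimension $p$, it ranges from $p^{m/2}$ to the vectorized value $p^{mk/2}$, depending on the factors and the covariance.

## 2 Exact Parsimonious Tensor Dimension Reduction

### 2.1 Model setup

We identify tensors with vectors in $\mathbb R^D$. Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $P_{\mathcal C}$ for orthogonal projection. The response is real valued, with categories coded as numbers. We take $EX=0$ and write $\Sigma=\operatorname{var}(X)$. As in Xing et al., the CTDS is assumed to exist. It has a basis $\beta_1,\ldots,\beta_K$ of unit rank-one tensors, with $K\ge1$.

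Let $B_j\in\mathbb R^{p_j\times r_j}$ be an orthonormal basis of $\mathcal S^{(j)}$, let $B=\bigotimes_jB_j$, and let $\Gamma=B\Gamma_0$ be an orthonormal basis of $\mathcal S$. Put

$$G=B^\top X,\qquad\Omega=\operatorname{var}(G),\qquad Z=\Gamma^\top X.$$

The *core* of the model is the law of $(Y,G)$ together with $\Gamma_0$. We fix the core and let everything else vary. Through $B$, we also regard $\mathcal S$ as a subspace of the core space $\bigotimes_j\mathbb R^{r_j}$.

To allow unequal dimensions, assume $p_j\le p^{a_j}$ for fixed $a_j>0$. For $A\subseteq[m]=\{1,\ldots,m\}$, put $a(A)=\sum_{j\in A}a_j$. Finally, let $\bar a=a([m])$ and $\bar p=\sum_jp_j$.

### 2.2 Estimation of the model

Enumerate the rationals as $y_1,y_2,\ldots$ and define the slices $h_l(y)=1\{y\le y_l\}$. The estimator grows a subspace $V_j\subseteq\mathbb R^{p_j}$ in each mode. Given the current spaces, set

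$$\mathcal V_A=\bigotimes_{j\in A}\mathbb R^{p_j}\otimes\bigotimes_{j\notin A}V_j,\qquad\mathcal V=\mathcal V_\emptyset .$$

Let $x_A$ denote the coordinates of $P_{\mathcal V_A}x$ in a product orthonormal basis. Let $\xi=X+\mathrm iX^\dagger$, where $X^\dagger$ is an independent copy of $X$. For normal $X$, averaging powers of $\xi$ over $X^\dagger$ gives Hermite polynomials without knowledge of $\Sigma$.

Fix a budget $w$, an order $d$ and an integer $L$. Put $\Phi=(h_1(Y),\ldots,h_L(Y),X_\emptyset)$ and consider the real arrays

$$E\big[\Phi\otimes\xi_{A_1}\otimes\cdots\otimes\xi_{A_k}\big],\qquad1\le k\le d,\quad\sum_sa(A_s)\le w.\tag{3}$$

When $j\in A_1$, unfold (3) along mode $j$ of $\xi_{A_1}$ into a matrix $T$ with $p_j$ rows. Let $M_j=\sum TT^\top$, summed over all these matrices. Because $\Sigma$ is arbitrary, the leading eigenvectors of $M_j$ need not lie in $\mathcal S^{(j)}$. We keep them all and discard the surplus later.

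Several ingredients are borrowed. Growing a subspace from conditional moments follows Diakonikolas et al. (2025) and Damian et al. (2025). Unfolding goes back to Montanari and Richard (2014), and Damian et al. use a debiased form of it. Our analysis of the growth is an energy argument in the style of Frieze and Kannan (1999). The refinement combines average derivatives (Stoker, 1986) with tangent-space least squares (Zhang et al., 2020; Luo and Zhang, 2024).

### 2.3 Implementation

Each step below uses its own third of the sample. The mode-$j$ unfolding of a list of tensors places their unfoldings side by side.

**Algorithm 1.** The inputs are $w$, $L$, $d\in\{1,L\}$ and $\lambda\in(0,1)$.

1. **Growth.** Start from $V_j=\{0\}$ and perform $L$ rounds on equal, disjoint batches. In each round, pair the observations to form $\xi$, and estimate each $T$ by two independent sample means $\hat T,\hat T'$ of the real part. Let $\hat M_j$ be the symmetric part of $\sum\hat T\hat T'^\top$. For all $j$ simultaneously, add to $V_j$ the eigenvectors of $\hat M_j$ with eigenvalue above $2/L$.

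2. **Selection.** Take a minimal $1/L$-net of the unit rank-one tensors in $\mathcal V$. For every span $\mathcal C$ of at most $1/\lambda$ net points, regress each $h_l(Y)$, $l\le L$, on the polynomials of degree at most $d$ in $P_{\mathcal C}X$. Let $\hat\rho(\mathcal C)$ be the sum of the mean squared residuals, with weights $2^{-l}$. Minimize $\hat\rho(\mathcal C)+\lambda\dim\mathcal C$. Denote the dimension of the minimizer by $\hat K$, an orthonormal basis by $\tilde\Gamma$, and put $\tilde Z=\tilde\Gamma^\top X$.

3. **Refinement.** Split the remaining data into three equal parts.

   (a) Let $\hat{\mathcal S}^{(j)}$ be spanned by the left singular vectors of the mode-$j$ unfolding of $\tilde\Gamma$ with singular value above $\lambda$, and let $\hat r_j$ be its dimension. Define the vector $\phi$ with entries
   $$\phi_{l,\psi}=h_l(Y)\psi(\tilde Z)-\tilde Z^\top\hat c_{l,\psi},\qquad l\le1/\lambda.$$
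   Here $\psi(z)$ runs over the entries of $z^{\otimes s}$ for $0\le s\le1/\lambda$, except that only $\psi=1$ is used when $d=1$. The vector $\hat c_{l,\psi}$ is the mean of $h_l(Y)\nabla\psi(\tilde Z)$ over the first part.

   (b) Let $\mathcal T=\sum_j\hat{\mathcal S}^{(1)}\otimes\cdots\otimes\mathbb R^{p_j}\otimes\cdots\otimes\hat{\mathcal S}^{(m)}$. Regress $\phi$ on $P_{\mathcal T}X$ without intercept, obtaining $\hat\Theta$ with columns in $\mathcal T$. Replace each $\hat{\mathcal S}^{(j)}$ by the top $\hat r_j$ left singular space of the mode-$j$ unfolding of $\hat\Theta$. Do this on $\lceil\log_2n\rceil$ equal batches of the second part, and then once on the third part.

   (c) From an $n^{-1/2}$-net of the unit rank-one tensors in $\bigotimes_j\hat{\mathcal S}^{(j)}$, output $\hat K$ linearly independent points whose span $\hat{\mathcal F}$ is nearest to the top $\hat K$ left singular space of $\hat\Theta$.

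## 3 Theoretical results

### 3.1 Main conditions

The first three conditions are those under which Xing et al. prove (2).

**Condition 1 (Linear).** $E(X\mid Z)$ is linear in $Z$.

**Condition 2 (Decomposable variance).** $\Sigma=\bigotimes_j\Sigma_j$.

**Condition 3 (Coverage).** $\Sigma\mathcal S\subseteq\operatorname{span}\{E(X\mid Y)\}$.

For finite-sample bounds we add the following.

**Condition 4 (Regularity).** For a fixed $\kappa$, we have $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\|\langle X,u\rangle\|_{L^s}\le\kappa s|u|$ for all $u$ and all $s\ge2$.

We now define the tensor leap of a normal core. Let $U=(U_1,\ldots,U_m)$ be a tuple of subspaces $U_j\subseteq\mathbb R^{r_j}$, representing what is already known. Call $U$ *proper* if $\mathcal U=\bigotimes_jU_j$ is not the whole core space. Call it *admissible* if $\Omega\,\mathcal U$ is contained in the product of some proper tuple. Admissible tuples are proper, and under Condition 2 the converse holds.

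Extend a basis of each $U_j$ to a basis of $\mathbb R^{r_j}$. The *type* of an entry of $G$ is the set $A$ of modes in which its basis vector lies outside $U_j$, and its *weight* is $a(A)$. The weight of a monomial is the sum of the weights of its factors. Let $G_U$ collect the entries of type $\emptyset$.

**Definition (Tensor leap).** Let $\ell(U)$ be the least weight of a monomial $G^\alpha$ with

$$E(G^\alpha\mid Y,G_U)\ne E(G^\alpha\mid G_U).$$

The tensor leap is $\ell=\max\{\ell(U):U\text{ admissible}\}$.

**Remark 3.1.** A change of the extended bases turns an entry of type $A$ into a combination of entries whose types are contained in $A$. Hence $\ell$ does not depend on the bases, and it is unchanged by invertible linear maps of the separate modes.

**Remark 3.2.** For a proper subspace $\mathcal N\subset\mathbb R^K$, write $Z_{\mathcal N}=P_{\mathcal N}Z$. Let $k(\mathcal N)$ be the least degree of a polynomial $\pi$ with $E\{\pi(Z)\mid Y,Z_{\mathcal N}\}\ne E\{\pi(Z)\mid Z_{\mathcal N}\}$. Then $k_1=k(\{0\})$ is the order of the first informative inverse moment. The quantity $k^*=\max_{\mathcal N}k(\mathcal N)$ is finite and equals the generative leap of Damian et al. (2025); see Section A.3. Condition 3 implies $k^*=1$.

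### 3.2 Main results

**Theorem 3.1 (Exact Parsimony).** *Fix $m$, the $a_j$, $\kappa$ and a core. Assume Condition 4 and one of the following settings.*

- *(A) Conditions 1 and 3 hold. Take $d=1$, $w=\bar a$ and $N=D$.*
- *(B) $X$ is normal. Take $d=L$, any fixed $w\ge\ell$, and $N=p^w$.*

*For all sufficiently small $\lambda$, all $L\ge L_0(\lambda)$ and all $\delta\in(0,1)$, there is a constant $C$ with the following property. If $n\ge3$ and*

$$n\ge C\big(\sqrt N+\bar p\big)(\log n)^C,\tag{4}$$

*then, with probability at least $1-\delta$, Algorithm 1 runs in polynomial time and*

$$\hat K=K,\qquad\|P_{\hat{\mathcal F}}-P_{\mathcal S}\|\le C\sqrt{\bar p/n}.$$

*The constant $C$ and the thresholds for $\lambda$ and $L$ may depend on the core. They do not depend on the dimensions, the $B_j$, or the rest of the law of $X$.*

Thus the left inclusion in (2) becomes an equality in the limit, and the right inclusion follows. Neither setting uses Condition 2, and setting (B) places no restriction on the link.

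The rate cannot be improved in general. In the model $Y=\langle X,\beta_1\rangle+\varepsilon$ with standard normal $X$ and $\varepsilon$, revealing all but the longest factor leaves a linear regression in at least $\bar p/m$ dimensions.

The next theorem concerns the term $\sqrt N$, in the low-degree framework (Kunisky et al., 2019). Its proof adapts the Hermite calculation of Damian et al. (2025). For linear tensor regression, a barrier at $\sqrt D$ appears in Luo and Zhang (2024).

**Theorem 3.2 (Low-Degree Lower Bound).** *Fix a normal core and a proper $U$ such that, in orthonormal extended bases, entries of $G$ of different types are uncorrelated. For every large $p$, there is a prior on models with this core and $p_j\le p^{a_j}$ that has the following properties.*

1. *All the models share one normal law of $X$, whose covariance has the same set of eigenvalues as $\Omega$. In all of them, $G_U$ is the same subarray of $X$.*
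2. *Let $\mathbb P$ be the law of the sample averaged over the prior. Let $\mathbb Q$ be its law when $Y$ is instead drawn from its conditional law given $G_U$. For each $\eta>0$ there is $c>0$ such that, if $n\le p^{\ell(U)/2-\eta}$, then*
$$|E_{\mathbb P}F-E_{\mathbb Q}F|=o\big(\sqrt{\operatorname{var}_{\mathbb Q}F}\big)$$
*as $p\to\infty$. This holds uniformly over polynomials $F$ of degree at most $p^c$ in the predictors, whose coefficients may be any square-integrable functions of the observed values of $(Y,G_U)$.*

Distinguishing $\mathbb P$ from $\mathbb Q$ only asks whether any relevant direction lies outside the known space $\mathcal U$. The hypothesis always holds when all $U_j=\{0\}$, since there is then only one type. Under Condition 2, whitening the modes of the core gives $\Omega=I$, and the hypothesis holds for every proper $U$. The exponent $\ell/2$ is therefore sharp, in the low-degree sense, for every link under Condition 2.

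**Theorem 3.3 (Value of the Tensor Leap).** *For every normal core:*

*(a) $\ell(0)=\bar ak_1\le\ell\le\bar ak^*<\infty$.*

*Suppose in addition that $m\ge2$ and that the $K$ factors in each mode are linearly independent.*

*(b) Fix the factors and the law of $(Y,Z)$. For almost every $\Omega$ with $\Gamma_0^\top\Omega\Gamma_0=\operatorname{var}(Z)$, we have $\ell=\bar ak_1$.*

*(c) If Condition 2 holds and no two factors in any mode $j$ are $\Sigma_j$-orthogonal, then $\ell\le\max\{\bar ak_1,\ k^*\min_ja_j\}$.*

In case (b) we have $\ell=\ell(0)$, so Theorem 3.2 again matches Theorem 3.1. If $p_j\asymp p^{a_j}$ and $E(X\mid Y)$ is merely nonzero, then $\sqrt D+\bar p$ observations recover all of $\mathcal S$, up to logarithms, however large $k^*$ is. In case (c), only the first informative moment is paid for in the full dimension $D$. Later moments are paid for in the smallest mode.

## 4 Examples

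**Example 1, continued.** The matrices $\gamma_1=\operatorname{diag}(4,1)/\sqrt{17}$ and $\gamma_2=(e_1\circ e_2+e_2\circ e_1)/\sqrt2$ form an orthonormal basis of $\mathcal S$. Let $Y$ record the signs of $\langle X,\gamma_1\rangle$ and $\langle X,\gamma_2\rangle+\varepsilon$, with $\varepsilon$ independent and standard normal. Conditions 1–4 hold. The first step of SIDR maximizes

$$\operatorname{var}\{E(\langle X,\beta\rangle\mid Y)\}=\{2\langle\beta,\gamma_1\rangle^2+\langle\beta,\gamma_2\rangle^2\}/\pi$$

over unit rank-one $\beta$. The only such tensors in $\mathcal S$ are $\pm\beta_1,\pm\beta_2$, and they give $42/(25\pi)$. The tensor $e_1\circ e_1$ gives the larger value $32/(17\pi)$. By (2), SIDR returns at least three directions, although $K=2$.

**Example 2, continued.** Let all $a_j=1$. Here $k_1=1$ and $k^*=k$. Let $O$ be the set of modes in which the two factors are orthogonal, and let $t=|O|$. We show that

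$$\ell=\max\{m,\ k,\ kt\}.$$

We have $\ell(0)=m$. If $\beta_1\notin\mathcal U$, then $Z_1-E(Z_1\mid G_U)$ is correlated with the sign of $Z_1$, so $\ell(U)\le m$. Otherwise, let $J\neq\emptyset$ be the set of modes in which $U_j$ is a line. Then $\beta_2$ has a nonzero component of type $A$ exactly when $O\cap J\subseteq A\subseteq J$.

If $O\cap J=\emptyset$ and $J\ne[m]$, then $E(Z\mid G_U)$ is nondegenerate, and Lemma A.2(ii) gives $\ell(U)\le m$. In the remaining cases, $Z_2=\langle c,G\rangle$ is independent of $G_U$. Hermite polynomials in the other entries then satisfy

$$E\{\mathrm{He}_\alpha(G)\mid Y,G_U\}=c^\alpha E\{\mathrm{He}_{|\alpha|}(Z_2)\mid\chi\}.$$

Hence $\ell(U)=k\max\{1,|O\cap J|\}$, and the formula follows.

For $m=3$ and $k=4$, a single law of $(Y,Z)$ gives the following sample sizes, up to logarithms.

| Method and design | Sample size |
|---|---|
| Vectorized method of Damian et al., $\Sigma=I$ | $p^6$ |
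| Algorithm 1, $\Sigma=I$, $t=3$ | $p^6$ |
| Algorithm 1, $\Sigma=I$, $t=2$ | $p^4$ |
| Algorithm 1, $\Sigma=I$, $t\le1$ | $p^2$ |
| Algorithm 1, almost every $\Omega$ | $p^{3/2}$ |

## 5 Discussions

For normal predictors, the geometry of the factors and the covariance affect the cost of recovering the CTDS as much as the link does. Under the hypotheses of Theorem 3.3(b), a generic covariance has an exponent no larger than that of any decomposable one.

The results have limits. The constants and tuning thresholds come from compactness arguments, and the net searches are polynomial only for a fixed core, so Algorithm 1 is a theoretical procedure. Theorem 3.2 does not rule out all polynomial-time algorithms. We have not shown that $\ell$ is sharp for every nondecomposable covariance, and we have not treated growing $K$.

## 6 Appendix: proofs of main theorems

### A.1 Proof of Theorem 3.1

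We need three lemmas.

**Lemma A.1.** *Every dimension reduction subspace contains $\mathcal S$.*

*Proof.* A hyperplane containing a dimension reduction subspace is itself one, and a subspace is the intersection of the hyperplanes containing it. It therefore suffices to show that every hyperplane $\ker\varphi$ is spanned by rank-one tensors.

Let a linear form $\psi$ vanish on the rank-one tensors in $\ker\varphi$, and regard $\varphi$ and $\psi$ as multilinear forms. Where $\varphi\ne0$, the ratio $\psi/\varphi$ is constant in each argument separately, because in that argument the kernel of $\psi$ contains the kernel of $\varphi$. Thus $\psi=c\varphi$ on an open set, and hence everywhere. □

In particular, if every $E\{h_l(Y)\mid X\}$ is a function of $P_{\mathcal C}X$, then $\mathcal S\subseteq\mathcal C$.

**Lemma A.2.** *Let $G=G'+R$, where $G'$ and $R$ are independent centered normal vectors and $Y\perp\!\!\!\perp R\mid G$. Put $\mathcal N=\ker\operatorname{var}(R)$ and $G_{\mathcal N}=P_{\mathcal N}G$, and suppose that $E(R\mid Y,G')=0$.*

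*(i) $Y\perp\!\!\!\perp G'\mid G_{\mathcal N}$.*

*(ii) If $G'$ is nondegenerate, then $Y\perp\!\!\!\perp G\mid G_{\mathcal N}$.*

*(iii) If $E(R^{\alpha'}\mid Y,G')$ is constant for all $\alpha'\le\alpha$, then $E(G^\alpha\mid Y,G_{\mathcal N})=E(G^\alpha\mid G_{\mathcal N})$.*

*The same statements hold with $Z$ in place of $G$.*

*Proof.* Let $f_l(G)=E\{h_l(Y)\mid G\}$ and $F_l(x)=Ef_l(x+R)$, so that $E\{h_l(Y)\mid G'\}=F_l(G')$. The function $F_l$ is smooth along $\mathcal N^\perp$. Its gradient in those directions satisfies

$$\operatorname{var}(R)\nabla F_l(G')=E\{h_l(Y)R\mid G'\}=0.$$

Given $G_{\mathcal N}=P_{\mathcal N}G'$, the vector $G'$ is normal on an affine subspace of the fibre $G_{\mathcal N}+\mathcal N^\perp$. By continuity the gradient vanishes on that subspace, so $F_l$ is constant there. This proves (i).

If $G'$ is nondegenerate, that subspace is the whole fibre. Gaussian convolution is injective on bounded functions, so $f_l$ is almost everywhere constant on the fibre. This proves (ii).

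For (iii), the binomial expansion shows that $E(G^\alpha\mid Y,G')$ is a polynomial in $G'$ alone. Now condition on $(Y,G_{\mathcal N})$ and use (i). □

We use Theorem I of Tropp (2016). For independent centered $d_1\times d_2$ matrices $S_i$, let $v=\max\{\|\sum ES_iS_i^\top\|,\|\sum ES_i^\top S_i\|\}$ and $b=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then

$$\Big(E\big\|\textstyle\sum_iS_i\big\|^2\Big)^{1/2}\le\sqrt{bv}+b\,\big(E\max_i\|S_i\|^2\big)^{1/2}.\tag{A.1}$$

**Lemma A.3.** *Let $W$ be a random $d_1\times d_2$ matrix with mean $T$, and suppose that $\|\langle W,S\rangle\|_{L^s}\le C_0s^{C_0}|S|$ for all $S$ and all $s\ge2$. Let $\hat T,\hat T'$ be independent means of $n\ge3$ copies of $W$. If $\nu=(d_1+\sqrt{d_1d_2})/n\le1$, then*

$$E\|\hat T\hat T'^\top-TT^\top\|\le C(\log n)^C\sqrt\nu,$$

*where $C$ depends only on $C_0$.*

*Proof.* Let $\lesssim$ hide factors $C(\log n)^C$, and put $\Delta=\hat T-T$ and $\Delta'=\hat T'-T$. For a fixed matrix $F$, the matrix $S=(W-T)F$ satisfies

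$$\|ESS^\top\|\le C|F|^2,\qquad\|ES^\top S\|\le Cd_1\|F\|^2,\qquad\big\||S|\big\|_{L^s}\le Cs^{C}\sqrt{d_1}\,|F|.$$

Apply (A.1), bounding the maximum with $s\asymp\log n$. If $F$ has at most $n^2$ columns, this gives

$$E\|\Delta F\|\lesssim(|F|+\sqrt{d_1}\|F\|)/\sqrt n.$$

Taking $F=I$ yields $E\|\Delta\|\lesssim\sqrt{(d_1+d_2)/n}$. If $F$ has $d_1$ columns, we get $E\|\Delta F\|\lesssim\sqrt{d_1/n}\,\|F\|$. Use the last bound with $F=T^\top$, for which $|T|\le C$, and conditionally with $F=\Delta'^\top$. This controls all three terms of $\Delta T^\top+T\Delta'^\top+\Delta\Delta'^\top$. □

We turn to the theorem. In setting (A), Condition 1 gives

$$\Sigma^{-1}E\{Xh_l(Y)\}=\Gamma\vartheta_l,\qquad\vartheta_l=\operatorname{var}(Z)^{-1}E\{Zh_l(Y)\}.\tag{A.2}$$

The $\vartheta_l$ depend only on the core, and they span $\mathbb R^K$ by Condition 3. In setting (B), we have $w\ge\bar a$ by Theorem 3.3(a), whose proof uses only Lemmas A.1 and A.2.

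**Step 1: the growth is controlled.** For $k\le d$, $s\ge2$ and any real array $S$,

$$\|\langle S,\xi^{\otimes k}\rangle\|_{L^s}\le C_ks^k|S|.$$

Here and below, $C_k$ does not depend on $L$ or on the dimensions. For $k=1$ the bound is Condition 4. In setting (B), we have $E\xi\xi^\top=0$ and $E\xi\bar\xi^\top=2\Sigma$. Wick's formula then bounds the second moment by $(2\kappa)^kk!\,|S|^2$. The higher moments follow from the inequality $\|\pi\|_{L^s}\le(s-1)^{k/2}\|\pi\|_{L^2}$ for Gaussian polynomials of degree $k$ (Janson, 1997). By Cauchy–Schwarz, every scalar variable $\varphi$ satisfies

$$\big|E(\varphi\,\xi^{\otimes k})\big|\le C_k\|\varphi\|_{L^2}.\tag{A.3}$$

Let $\mathcal E$ be the event that $\|\hat M_j-M_j\|\le1/L$ for all $j$ in all rounds. Suppose that at the start of a round, the dimensions of the $V_j$ are bounded by a constant depending on $L$. Then each array (3) has $O(N)$ entries, its summands satisfy the hypothesis of Lemma A.3, and $\operatorname{tr}M_j=O(1)$.

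By (4) and Markov's inequality, the round fails with conditional probability at most $\delta/(3L)$. If it succeeds, Weyl's inequality shows that it adds at most $L\operatorname{tr}M_j$ directions to $V_j$. By induction, $\Pr(\mathcal E)\ge1-\delta/3$, and on $\mathcal E$ all the dimensions stay bounded.

Write $V_j^+$ for the space at the end of a round. The increments $P_{V_j^+}-P_{V_j}$ from different rounds are mutually orthogonal projections. Hence in some round

$$\sum_j|(P_{V_j^+}-P_{V_j})B_j|^2\le\frac1L\sum_jr_j.\tag{A.4}$$

Consider the spaces at the start of that round, on $\mathcal E$. Let $\varphi$ be either $h_l(Y)$ with $l\le L$, or $\langle X,v\rangle$ with $v\in\mathcal V$ and $|v|\le1$. Let $(A_1,\ldots,A_k)$ be as in (3), and let $x_s\in\mathcal V_{A_s}$ be rank-one tensors whose factors have norm at most one. Suppose that, for some $j\in A_1$, the $j$th factor of $x_1$ is $(I-P_{V_j})b$ with $b$ a unit vector in $\mathcal S^{(j)}$. Then

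$$\Big|E\Big\{\varphi\prod_{s=1}^k\langle\xi,x_s\rangle\Big\}\Big|\le C_kL^{-1/2}.\tag{A.5}$$

Indeed, split that factor as $u+u'$, where $u=(I-P_{V_j^+})b$. Since $u$ is orthogonal to all the added eigenvectors, $|T^\top u|^2\le u^\top M_ju\le3/L$. The contribution of $u'$ is bounded by (A.3) and (A.4).

**Step 2: the growth captures the mode spaces.** We claim that for every $\epsilon>0$ and all sufficiently large $L$, the final space satisfies

$$\|(I-P_{\mathcal V})B\|\le\epsilon\quad\text{on }\mathcal E,\tag{A.6}$$

uniformly over the models.

Suppose not. Take a sequence of models and outcomes in $\mathcal E$ that violate (A.6), with $L\to\infty$. Let $V_j$ be the spaces at the start of the round in (A.4), now regarded as deterministic. They are contained in the final spaces, so they also violate (A.6). Put

$$Q_j=B_j^\top P_{V_j}B_j,\qquad Q=\bigotimes_jQ_j,\qquad G'=B^\top P_{\mathcal V}X,\qquad R=G-G'.$$

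By Condition 4,

$$\kappa^{-1}Q\preceq\operatorname{var}(G')\preceq\kappa Q,\qquad\kappa^{-1}(I-Q)\preceq\operatorname{var}(R)\preceq\kappa(I-Q).$$

Pass to a subsequence along which the $Q_j$ and the covariance of $(G,R)$ converge. In the limit, let $U_j=\ker(I-Q_j)$. Since $0\preceq Q_j\preceq I$, the limits satisfy

$$\ker\operatorname{var}(R)=\mathcal U,\qquad\operatorname{range}\operatorname{var}(G')=\bigotimes_j\operatorname{range}Q_j.\tag{A.7}$$

The tuple $U$ is proper because $\|I-Q\|\ge\epsilon^2$. By the definition of the $\mathcal S^{(j)}$, it follows that $\mathcal S\not\subseteq\mathcal U$.

Use orthonormal bases extending bases of the $U_j$. An entry of $R$ of type $A$ equals $\langle X,(I-P_{\mathcal V})(b_1\circ\cdots\circ b_m)\rangle$ for unit vectors $b_j\in\mathcal S^{(j)}$, and $(I-P_{V_j})b_j\to0$ for $j\notin A$. Expand

$$(I-P_{\mathcal V})(b_1\circ\cdots\circ b_m)=\sum_{A'\ne\emptyset}\ \bigotimes_{j\in A'}(I-P_{V_j})b_j\otimes\bigotimes_{j\notin A'}P_{V_j}b_j .$$

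Terms with $A'\not\subseteq A$ tend to zero in norm. Every other term lies in $\mathcal V_{A'}$, has $a(A')\le a(A)$, and has the form required of $x_1$ in (A.5). Entries of $G'$ correspond to rank-one tensors in $\mathcal V_\emptyset$, which use none of the budget. Therefore (A.3) and (A.5) give

$$E(G'R^\top)\to0,\qquad E\big\{h_l(Y)(R+\mathrm iR^\dagger)^\alpha(G'+\mathrm iG'^\dagger)^\gamma\big\}\to0.\tag{A.8}$$

In setting (B), this holds for every fixed $l$, every $\gamma$, and every $\alpha\ne0$ of weight at most $w$. In setting (A), it holds for $|\alpha|=1$ and $\gamma=0$.

*Setting (A).* By (A.2), $E\{Rh_l(Y)\}=\{\operatorname{var}(R)+E(RG'^\top)\}\Gamma_0\vartheta_l$. In the limit, $\operatorname{var}(R)\Gamma_0\vartheta_l=0$ for all $l$. Thus $\mathcal S\subseteq\mathcal U$, a contradiction.

*Setting (B).* Let $(G,R)$ now have the limiting normal law, and generate $Y$ from $G$ according to the core. The expectations in (A.8) pass to this limit. Indeed, the conditional mean of a polynomial given $G$ is a polynomial in $G$ whose coefficients are continuous in the covariance.

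So $G'$ and $R$ are independent. Put $H_\alpha(x)=E(x+\mathrm iR^\dagger)^\alpha$. The polynomials $E(x+\mathrm iG'^\dagger)^\gamma$ span all polynomials, which are dense in $L^2$ of the law of $G'$. Hence (A.8) gives $E\{h_l(Y)H_\alpha(R)\mid G'\}=0$ for all $l$, that is,

$$E\{H_\alpha(R)\mid Y,G'\}=0.$$

The difference $H_\alpha(x)-x^\alpha$ involves only proper divisors of $x^\alpha$. By induction, $E(R^\alpha\mid Y,G')$ is constant for every $\alpha$ of weight at most $w$. In particular $E(R\mid Y,G')=0$, since $w\ge\bar a$.

Lemma A.2(iii) now gives $\ell(U)>w\ge\ell$, so $U$ is not admissible. On the other hand,

$$\Omega\,\mathcal U=\operatorname{var}(G')\,\mathcal U\subseteq\bigotimes_j\operatorname{range}Q_j$$

by (A.7). This product must therefore be the whole core space, so $G'$ is nondegenerate. Lemmas A.2(ii) and A.1 give $\mathcal S\subseteq\mathcal U$, again a contradiction. This proves (A.6).

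**Step 3: selection finds $K$.** On $\mathcal E$, the number of candidates is bounded. After whitening $P_{\mathcal C}X$, the regressors have an orthonormal basis with bounded fourth moments: affine functions in (A) and Hermite polynomials in (B). By Chebyshev's inequality, with conditional probability at least $1-\delta/3$, every $\hat\rho(\mathcal C)$ is within $1/L$ of its population value $\rho(\mathcal C)$.

Let $f_l(Z)$ be the best affine predictor of $h_l(Y)$ from $X$ in (A), and its conditional mean in (B). With $\rho_0=\sum_{l\le L}2^{-l}E\{h_l(Y)-f_l(Z)\}^2$, we have

$$\rho(\mathcal C)-\rho_0=\sum_{l\le L}2^{-l}\min_{\deg\pi\le d}E\{f_l(Z)-\pi(P_{\mathcal C}X)\}^2.\tag{A.9}$$

Let $\Lambda_{\mathcal C}$ be the residual covariance in the linear regression of $Z$ on $P_{\mathcal C}X$. Then $\|\Lambda_{\mathcal C}\|\ge\kappa^{-1}\|(I-P_{\mathcal C})\Gamma\|^2$. For $0\preceq\Lambda\preceq\operatorname{var}(Z)$, define

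$$\Psi(\Lambda)=\sum_{l\ge1}2^{-l}E\operatorname{var}\{f_l(Z'+R)\mid Z'\},$$

where $Z'\sim N(0,\operatorname{var}(Z)-\Lambda)$ and $R\sim N(0,\Lambda)$ are independent. In (A) this equals $\sum_l2^{-l}\vartheta_l^\top\Lambda\vartheta_l$. In both settings, (A.9) is at least $\Psi(\Lambda_{\mathcal C})-2^{-L}$.

The function $\Psi$ depends only on the core. It is continuous, as one sees by approximating $f_l$ in $L^2$ of the fixed law of $Z'+R$ by bounded continuous functions. It vanishes only at $\Lambda=0$. In (A), this is because the $\vartheta_l$ span $\mathbb R^K$. In (B), $\Psi(\Lambda)=0$ makes each $f_l$ a function of the projection on $\ker\Lambda$, and Lemma A.1 applies. By compactness,

$$g(\epsilon)=\min\{\Psi(\Lambda):\|\Lambda\|\ge\epsilon^2/\kappa\}>0,\qquad0<\epsilon\le1.$$

Take $\lambda\le\min\{1,g(1)/2\}/K$. Project each $\beta_i$ on $\mathcal V$, normalize, and round to the net. By (A.6), this gives a $K$-dimensional candidate whose distance from $\mathcal S$ tends to zero uniformly as $L\to\infty$. For this candidate, (A.9) tends to zero, because each $f_l$ is affine in (A) and is an $L^2$ limit of polynomials in (B).

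Comparing it with the minimizer $\tilde{\mathcal C}$ gives

$$\Psi(\Lambda_{\tilde{\mathcal C}})+\lambda\hat K\le\lambda K+o(1)\qquad(L\to\infty).$$

Hence $\hat K\le K$ for large $L$. If $\hat K<K$, then $\|(I-P_{\tilde{\mathcal C}})\Gamma\|=1$, so the left side is at least $g(1)\ge2\lambda K$, which is impossible. Thus $\hat K=K$ and $\Psi(\Lambda_{\tilde{\mathcal C}})=o(1)$. For any prescribed $\epsilon>0$ and all large $L$, we conclude that

$$|\tilde\Gamma-\Gamma O|\le\epsilon\quad\text{for some orthogonal }O.\tag{A.10}$$

**Step 4: refinement attains the rate.** Condition on the previous steps. The constants in this step depend on $\lambda$ but not on $L$. Let $\Theta$ have the columns

$$\theta_{l,\psi}=\Sigma^{-1}E\{Xh_l(Y)\psi(\tilde Z)\}-\tilde\Gamma\,E\{h_l(Y)\nabla\psi(\tilde Z)\}.$$

These columns lie exactly in $\mathcal S$. In (A) this is (A.2). In (B), let $v\perp\mathcal S$. Then $f_l(Z)$ is constant along $v$, and Gaussian integration by parts in that direction gives $v^\top\theta_{l,\psi}=0$.

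Next we bound the $K$th singular value of $\Theta$ from below. If $\tilde\Gamma=\Gamma O$, then $\Theta\Theta^\top$ does not depend on $O$. For $O=I$, the columns are

$$\Gamma\,E\big[h_l(Y)\{\operatorname{var}(Z)^{-1}Z\psi(Z)-\nabla\psi(Z)\}\big].$$

As $l$ and $\psi$ vary, these vectors span $\mathcal S$. This is already known in (A). In (B), suppose that they are all orthogonal to $\Gamma u$ for some $u\ne0$. Change coordinates so that $Z$ is standard normal and $u$ is a multiple of $e_1$. The map $\psi\mapsto z_1\psi-\partial_1\psi$ sends $\mathrm{He}_\alpha$ to $\mathrm{He}_{\alpha+e_1}$. Hence no $f_l$ depends on $z_1$, contrary to Lemma A.1.

For small $\lambda$, the columns actually used therefore span $\mathcal S$. By Cauchy–Schwarz, $\Theta$ is Lipschitz in $\tilde\Gamma$, with a constant free of the dimensions. So for small $\epsilon$ in (A.10), the $K$th singular value of $\Theta$ is bounded below. Its mode-$j$ unfolding then has column space $\mathcal S^{(j)}$, with $r_j$th singular value bounded below.

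Take $\lambda$ smaller than half of every nonzero singular value of the unfoldings of $\Gamma$. For small $\epsilon$, we then have $\hat r_j=r_j$. The error $e=\max_j\|P_{\hat{\mathcal S}^{(j)}}-P_{\mathcal S^{(j)}}\|$ is initially $O(\epsilon)$.

Consider one iteration of 3(b) on $n'$ fresh observations. Split each factor into its components in and orthogonal to $\hat{\mathcal S}^{(j)}$. Only products with at least two orthogonal components lie outside $\mathcal T$, so $\|(I-P_{\mathcal T})B\|\le Ce^2$.

By Chebyshev's inequality, the errors of the $\hat c_{l,\psi}$ are at most $C_\delta n^{-1/2}$ with probability at least $1-\delta/9$. The matrix $\Sigma^{-1}E(X\phi^\top)$ then differs from $\Theta$ by the same order. The population regression coefficient $\Theta_{\mathcal T}$ is its $\Sigma$-orthogonal projection on $\mathcal T$. Therefore

$$|\Theta_{\mathcal T}-\Theta|\le Ce^2+C_\delta n^{-1/2}.$$

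Let $x$ be the coordinate vector of $P_{\mathcal T}X$, which has dimension $O(\bar p)$. By Condition 4 and (A.1), its sample second-moment matrix has expected operator-norm error at most $C(\log n)^C\sqrt{\bar p/n'}$. The matrix $x(\phi-\Theta_{\mathcal T}^\top X)^\top$ has mean zero and expected squared norm $O(\bar p)$.

Let $n'\gtrsim n/\log n$ and $\delta'\gtrsim\delta/\log n$. By (4) and Markov's inequality, with probability at least $1-\delta'$,

$$|\hat\Theta-\Theta|+e_{\rm new}\le C_1e^2+C_\delta\sqrt{\bar p/(n'\delta')}.\tag{A.11}$$

Here we used the perturbation bound for singular spaces (Wedin, 1972): adding $\Delta$ to a rank-$r$ matrix moves its top $r$ left singular space by at most $2\|\Delta\|/\sigma_r$.

The constant $C_1$ depends on neither $\delta$ nor $L$. Choose $\epsilon$, and then $L_0$, so that initially $C_1e\le1/2$. Apply (A.11) to the $\lceil\log_2n\rceil$ small batches, with $\delta'=\delta/(9\lceil\log_2n\rceil)$. By (4), the inequality $C_1e\le1/2$ is preserved, and we reach $e\le C\log n\sqrt{\bar p/n}$. The last iteration has $n'\asymp n$ and $\delta'=\delta/9$. It gives

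$$|\hat\Theta-\Theta|+e_{\rm new}\le C\big\{\bar p\log^2n/n+\sqrt{\bar p/n}\big\}\le C\sqrt{\bar p/n}.$$

Thus the top $K$ left singular space of $\hat\Theta$ is within $C\sqrt{\bar p/n}$ of $\mathcal S$. So is the candidate in 3(c) obtained by projecting, normalizing and rounding the $\beta_i$. The triangle inequality gives the bound for $\hat{\mathcal F}$, and the failure probabilities sum to at most $\delta$.

Finally, all arrays have $O(n^2)$ entries, and the nets lie in spaces of bounded dimension. The running time is therefore polynomial. □

### A.2 Proof of Theorem 3.2

Let $q_j=\lfloor p^{a_j}/r_j\rfloor$ and take $\mathbb R^{p_j}=U_j\oplus(U_j^\perp\otimes\mathbb R^{q_j})$. Then $X$ splits into blocks indexed by $A\subseteq[m]$. Let $G_A$ denote the entries of the core of type $A$. Fill block $A$ with $\prod_{j\in A}q_j$ independent copies of $G_A$, independently across blocks.

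For independent uniform unit vectors $v_j\in\mathbb R^{q_j}$, put $B_j=I\oplus(I\otimes v_j)$. Then $G(v)=B^\top X$ has law $N(0,\Omega)$, and $G_U$ is block $\emptyset$. Generate $Y$ from $G(v)$ according to the core. This proves part 1.

Whiten each $G_A$. Let $\mathsf H_\alpha$ be the orthonormal Hermite polynomials in the entries of nonempty type, and set $\zeta_\alpha=E(\mathsf H_\alpha\mid Y,G_U)$. Then $E\zeta_\alpha^2\le1$, and $\zeta_\alpha=0$ whenever $\alpha\ne0$ has weight below $\ell(U)$. For a degree bound $t\ge1$, define

$$\mathcal L_v=\sum_{1\le|\alpha_1|+\cdots+|\alpha_n|\le t}\ \prod_{i=1}^n\zeta_{\alpha_i}(Y_i,G_{U,i})\,\mathsf H_{\alpha_i}(G_i(v)).$$

Expand a statistic $F$ of degree at most $t$ in Hermite polynomials of coordinates that extend those of $G(v)$. The added coordinates are independent of $(Y,G(v))$ under model $v$. Hence $E_vF-E_{\mathbb Q}F=E_{\mathbb Q}(F\mathcal L_v)$, and $E_{\mathbb Q}\mathcal L_v=0$. By Cauchy–Schwarz,

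$$|E_{\mathbb P}F-E_{\mathbb Q}F|^2\le\operatorname{var}_{\mathbb Q}(F)\,E_{v,v'}E_{\mathbb Q}(\mathcal L_v\mathcal L_{v'}),$$

where $v'$ is an independent copy of $v$.

Corresponding whitened entries of type $A$ in $G(v)$ and $G(v')$ have correlation $\prod_{j\in A}\langle v_j,v_j'\rangle$, and all other pairs are uncorrelated. Put $\tau=\max_j|\langle v_j,v_j'\rangle|^{1/a_j}\le1$. Then $E\{\mathsf H_\alpha(G(v))\mathsf H_{\alpha'}(G(v'))\}$ vanishes for $\alpha\ne\alpha'$. For $\alpha=\alpha'$, its absolute value is at most $\tau$ raised to the weight of $\alpha$.

Let $r=\prod_jr_j$, and group the terms by the number $s$ of nonzero $\alpha_i$. This gives

$$|E_{\mathbb Q}(\mathcal L_v\mathcal L_{v'})|\le\sum_{s=1}^t\big\{n(t+1)^r\tau^{\ell(U)}\big\}^s.$$

A coordinate of a uniform unit vector in $\mathbb R^{q}$ has $L^u$ norm at most $C\sqrt{u/q}$ for $u\ge1$. Hence $E\tau^{s\ell(U)}\le\{(Ct)^Cp^{-\ell(U)/2}\}^s$ for $s\le t$. The expected sum is at most $\sum_{s=1}^t\{(Ct)^Cp^{-\eta}\}^s$, which tends to zero when $t\le p^c$ and $c$ is small. □

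### A.3 Proof of Theorem 3.3

We first verify that $k^*$ is finite. Each $k(\mathcal N)$ is finite by Lemma A.1, since a normal law is determined by its moments. Whiten $Z$. Following Damian et al. (2025), start from $\mathcal N_0=\{0\}$, and obtain $\mathcal N_{i+1}$ by adding the span of the order-$k(\mathcal N_i)$ Hermite moments of $Z_{\mathcal N_i^\perp}$ given $(Y,Z_{\mathcal N_i})$. This chain reaches $\mathbb R^K$ in at most $K$ steps.

If $\mathcal N_i\subseteq\mathcal N$ and $k(\mathcal N)>k(\mathcal N_i)$, the tower property gives $\mathcal N_{i+1}\subseteq\mathcal N$. Hence no proper $\mathcal N$ has $k(\mathcal N)>\max_ik(\mathcal N_i)$. So $k^*=\max_ik(\mathcal N_i)$, which is their definition of the generative leap.

**(a)** When all $U_j=\{0\}$, the tuple is admissible and every entry has weight $\bar a$. For a polynomial $\pi$, the conditional mean $E\{\pi(G)\mid Y,Z\}$ is a polynomial in $Z$ of no higher degree. Therefore $\ell(0)=\bar ak_1$.

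For any proper $U$, put $Z'=E(Z\mid G_U)$ and $R=Z-Z'$. In the coordinates $\Gamma_0$, the space $\mathcal N=\ker\operatorname{var}(R)$ is $\mathcal S\cap\mathcal U$, a proper subspace of $\mathcal S$. Suppose that $\ell(U)>\bar ak$ for some $k\ge1$. Then $E(R^\alpha\mid Y,G_U)=ER^\alpha$ for $|\alpha|\le k$, and Lemma A.2(iii) gives $k(\mathcal N)>k$. Consequently,

$$\ell(U)\le\bar a\,k(\mathcal N)\le\bar ak^*.\tag{A.12}$$

Only finitely many weights lie below this bound, so the maximum defining $\ell$ is attained.

**(b)** If $\ell(U)>\bar ak_1$, then (A.12) shows that $\mathcal U$ contains a nonzero tensor $\sum_ic_i\beta_i$. Choose $i$ with $c_i\neq0$. Contracting with the dual basis vectors in all modes except $j$ gives $\beta_i^{(j)}\in U_j$. Hence

$$\ell(U)>\bar ak_1\quad\Longrightarrow\quad\beta_i\in\mathcal U\text{ for some }i.\tag{A.13}$$

If every unfolding of every $\Omega\beta_i$ has rank $K$, then no such $U$ is admissible, and $\ell=\bar ak_1$.

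This rank condition always holds for $K=1$. For $K\ge2$, it fails on an algebraic subset of the affine space $\{\Omega:\Gamma_0^\top\Omega\Gamma_0=\operatorname{var}(Z)\}$, and we must show that the subset is proper. In the bases dual to the factors, $\Omega\beta_i$ has the entries

$$\big\langle\beta_{i_1}^{(1)}\circ\cdots\circ\beta_{i_m}^{(m)},\ \Omega\beta_i\big\rangle.$$

The constraint fixes only those with $i_1=\cdots=i_m$. The array $\sum_se_s\circ e_{s+1}\circ\cdots\circ e_{s+1}$, with indices modulo $K$, has zero diagonal and unfoldings of rank $K$. Adding a large multiple of it gives full ranks. Thus the exceptional set for each $i$ is a proper algebraic subset, and their union has measure zero.

**(c)** By Remark 3.1, we may take $\Omega=I$. Let $a_j$ be the smallest exponent, and suppose that $\ell(U)>\max\{\bar ak_1,a_jk^*\}$ for a proper $U$. By (A.13), we may assume that $\beta_1\in\mathcal U$. Keep $Z'$, $R$ and $\mathcal N$ from part (a). Since $\ell(U)>\bar a$, Lemma A.2(i) gives $Y\perp\!\!\!\perp Z'\mid Z_{\mathcal N}$.

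Let $U^+$ be $U$ with $U_j$ replaced by $\mathbb R^{r_j}$, and put $Z^+=E(Z\mid G_{U^+})$. Contracting $\sum_ic_i\beta_i$ with the factors of $\beta_1$ in all modes except $j$ gives

$$\sum_ic_i\Big(\prod_{j'\ne j}\langle\beta_i^{(j')},\beta_1^{(j')}\rangle\Big)\beta_i^{(j)},$$

which is nonzero unless $c=0$. So no nonzero element of $\mathcal S$ is orthogonal to $\mathcal U^+$, and $Z^+$ is nondegenerate.

The difference $Z^+-Z'$ involves only entries of type $\{j\}$. Since $\ell(U)>a_jk^*$, the conditional mean $E\{\pi(Z^+)\mid Y,G_U\}$ is a function of $Z'$ alone whenever $\deg\pi\le k^*$. It follows that $E\{\pi(Z^+)\mid Y,Z_{\mathcal N}\}$ does not depend on $Y$.

This last quantity equals $E\{\tilde\pi(Z)\mid Y,Z_{\mathcal N}\}$, where $\tilde\pi(Z)=E\{\pi(Z^+)\mid Z\}$. The leading homogeneous part of $\tilde\pi$ is that of $\pi$ composed with the invertible matrix $\operatorname{var}(Z^+)\operatorname{var}(Z)^{-1}$. Thus $\pi\mapsto\tilde\pi$ is a bijection on the polynomials of degree at most $k^*$. We obtain $k(\mathcal N)>k^*$, a contradiction. □

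## References

Chen, J., Ding, L., Xia, D., and Yuan, M. (2025). Low-rank tensor estimation from nonlinear observations: a unified framework. arXiv:2510.16965.

Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

Diakonikolas, I., Kane, D. M., and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Ding, S. and Cook, R. D. (2015). Tensor sliced inverse regression. *J. Multivariate Anal.*, 133:216–231.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19:175–220.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

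Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Latourelle-Vigeant, H. and Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Li, B., Kim, M. K., and Altman, N. (2010). On dimension folding of matrix- or array-valued statistical objects. *Ann. Statist.*, 38:1094–1121.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86:316–327.

Liu, Z., Kang, Y., and Lee, T. C. M. (2026). Low-rank single-index bandits with unknown links: from matrices to tensors. arXiv:2609.33025.

Luo, Y. and Zhang, A. R. (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Ann. Statist.*, 52.

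Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. In *Advances in Neural Information Processing Systems 27*.

Stoker, T. M. (1986). Consistent estimation of scaled coefficients. *Econometrica*, 54:1461–1481.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12:99–111.

Xing, X., Zeng, P., Ye, Y., and Zhong, W. Parsimonious tensor dimension reduction. Manuscript.

Yang, Z., Balasubramanian, K., and Liu, H. (2017). On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

Zhang, A. R., Luo, Y., Raskutti, G., and Yuan, M. (2020). ISLET: fast and optimal low-rank tensor regression via importance sketching. *SIAM J. Math. Data Sci.*, 2:444–479.
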